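# Information Forks and the Limits of Lifting in Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed horizon, planning for indistinguishable agents is polynomial in their number as long as the state and each observation range over a fixed finite set. This paper lifts the state as well, so that agents may sense exact counts or the labelled states of other agents. It classifies all patterns of such information, for fixed horizons and random variables with one logical variable of domain size $n$. If the agents' non-local views are nested, optimal policies can be computed in time polynomial in $n$. If only the labelled parts of the views are nested, polynomial space suffices, but some fixed model is intractable unless ETIME = NETIME. In all other cases, some fixed model cannot be solved in time $2^{o(n)}$, without any complexity assumption. For time-invariant views and at least two steps, both lower bounds hold even for approximation within a small constant. The main tool is a probabilistically checkable proof whose verifier performs only a constant number of additions, comparisons, and table look-ups.

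## 1 INTRODUCTION

In a decentralised partially observable Markov decision problem (DecPOMDP), agents pursue a joint reward while each acts on its own observations. Applications such as nanoscale medicine involve very many agents of a few types. Their environment often grows with the population: Each device has a state of its own, and devices sense concentrations or receive messages. A designer needs to know which of these abilities are compatible with efficient planning.

Lifting exploits indistinguishability to obtain runtimes polynomial in the size of a population. Braun et al. [2022] bring it to DecPOMDPs and show that counting symmetry yields models of polynomial size. Karabulut and Braun [2026] show that optimal planning is then polynomial too, for a fixed horizon and fixed ranges. Both papers leave the state unstructured, and the first names lifted states and communication as open directions. This paper determines when tractability survives both extensions, for random variables with one logical variable. Private observations of bounded range are always harmless. What matters is whether two decisions have incomparable views of the population, which we call a *fork*.

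The contributions, all for a fixed horizon, are (i) a polynomial-time algorithm for every information pattern without a fork, (ii) a proof system with a constant number of additive operations for every unary language in NP, and (iii) a hard model for every pattern with a fork. Together they give three regimes: polynomial time, hard for unary NP but in polynomial space, and provably exponential. The hard models are fixed, so their only input is the number of agents. If views do not change over time and there are at least two steps, these models are also hard to approximate.

Decentralised planning is known to be hard when the model is the input [Tsitsiklis and Athans, 1985, Bernstein et al., 2002], even approximately [Babai et al., 1991, Rabinovich et al., 2003]. Those reductions write an instance into the model, which a fixed symmetric model does not allow. Lower bounds in the domain size exist for lifted inference with relations between objects [Jaeger, 2015, Beame et al., 2015], whereas inference on the models considered here is polynomial. Incomparable information is a known cause of undecidability in multi-player games and distributed synthesis [Peterson and Reif, 1979], and the term fork is from Finkbeiner and Schewe [2005]. Our algorithm combines policy counting with the prescriptions of Nayyar et al. [2013], which Arabneydi and Mahajan [2014] apply to commonly observed counts. To our knowledge, the classification, the lower bounds for fixed models, and the additive proof system are new.

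Section 2 defines the models and states the results that we import. Section 3 develops the algorithm, the proof system, and the lower bounds, and ends with a discussion. Section 4 closes with open problems.

## 2 BACKGROUND AND NOTATION

### 2.1 LIFTED DECENTRALISED MODELS

A logical variable $X$ ranges over $n$ *sites* $1,\dots,n$. A parameterised random variable (PRV) $V(X)$ has a finite range $ran(V)$, and its value is a vector in $ran(V)^n$. The *joint histogram* of several vectors records at how many sites each combination of values occurs. A global variable is a PRV that has the same value at all sites.

We separate who sees what from the numbers in a model.

**Definition 1.** *An* architecture *is a finite ordered list of PRV names, each a chance or a decision PRV. Each decision PRV $A$ comes with*

- *a set $\boldsymbol C_A$ of earlier chance PRVs, which it sees* counted,
- *a subset $\boldsymbol L_A\subseteq\boldsymbol C_A$, which it sees* labelled, *and*
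- *a* private observation $O_A$, *a chance PRV directly before $A$ that lies in none of the sets $\boldsymbol C$.*

*The* view *of $A$ consists of the histogram of each PRV in $\boldsymbol C_A$ and the full vector of each PRV in $\boldsymbol L_A$.*

**Definition 2.** *A* model *$M$ of an architecture fixes the ranges. For every $n$, it provides a utility $U$ and, for each chance PRV, a* kernel, *i.e., a distribution given the earlier PRVs. Utility and kernels are invariant under permuting the sites, so they are functions of joint histograms. Their values are rational and computable in time polynomial in $n$.*

*For each decision PRV $A$ and site $x$, a local policy maps the view of $A$ and the value $O_A(x)$ to an action $A(x)$. Different sites may use different policies. $MEU_M(n)$ is the maximum expected utility over all joint policies.*

A finite-horizon DecPOMDP has one decision PRV per partition and step, with $O_A(x)$ holding the local observation history. A message is a chance PRV that copies an action. The counting DecPOMDPs of Braun et al. [2022] fit as follows: Each agent is a site, and the only PRV in any view is a labelled one that assigns the sites to partitions of the given sizes.

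A lower bound would say little if a kernel could hide a computation. We therefore prove lower bounds for a restricted class.

**Definition 3.** *A* count constraint *is a fixed Boolean combination of integer linear inequalities in the entries of a joint histogram. A model is* simple *if $U$ is the indicator of a count constraint and each kernel is a fixed composition of these operations:*

- *rolling a fair die, either once or independently per site,*
- *applying a fixed function at every site,*
- *drawing a uniform subset of uniformly random size,*
- *marking a fixed number of distinct random sites, and*
- shuffling *a subset, i.e., replacing it by a uniform subset of the same size.*

### 2.2 COMPLEXITY NOTIONS AND TOOLS

$\mathrm{NP}_1$ and $\mathrm{NE}_1$ denote the sets of positive integers for which membership of $n$ is decidable in nondeterministic time $n^{O(1)}$ and $2^{O(n)}$, respectively. Unless ETIME = NETIME, some set in $\mathrm{NP}_1$ is not decidable in time $n^{O(1)}$ [Book, 1974]. We use three further results.

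**Fact 1** (Blum et al. [1993]; see Goldreich [2017, Ch. 2]). *Let $f$ map a finite abelian group to an abelian group. If $f(s)+f(t)\ne f(s+t)$ for a fraction $\eta<1/6$ of all pairs, then $f$ differs from some homomorphism on at most a fraction $2\eta$ of its arguments.*

**Fact 2** (Mie [2009], building on Ben-Sasson et al. [2005]). *Let $K$ be a set of pairs of binary strings $(x,y)$ that is decidable in nondeterministic time $T=T(|x|+|y|)\ge|x|+|y|$, with $T$ non-decreasing. There is a verifier that is given $x$ and $|y|$, tosses $O(\log T)$ coins, and runs in time $\mathrm{poly}(|x|,\log T)$. It non-adaptively reads $O(1)$ bits of $y$ and of a proof of length $T^{O(1)}$. If $(x,y)\in K$, some proof is always accepted. If no $y'$ with $(x,y')\in K$ is within relative Hamming distance $1/4$ of $y$, every proof is accepted with probability at most $1/2$.*

**Fact 3** (Diaconis and Freedman [1980]). *For an urn of $n$ balls in $s$ colours, $m$ draws with and without replacement are within total variation distance $sm/n$.*

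## 3 INFORMATION FORKS

The classification depends only on how views compare.

**Definition 4.** *Write $A\preceq A'$ if $\boldsymbol L_A\subseteq\boldsymbol L_{A'}$ and $\boldsymbol C_A\subseteq\boldsymbol C_{A'}$. Two decision PRVs form a* fork *if they are incomparable under $\preceq$. The fork is* labelled *if neither of $\boldsymbol L_A$ and $\boldsymbol L_{A'}$ contains the other.*

### 3.1 NESTED VIEWS

We begin with the upper bounds.

**Theorem 1.** *Fix a model $M$ and a rational $\theta$.*

1. *Without a fork, $MEU_M(n)$ is computable in polynomial time. So are tables from which each agent obtains its optimal action in polynomial time.*
2. *Without a labelled fork, $MEU_M(n)$ is computable in polynomial space.*
3. *The set $\{n: MEU_M(n)\ge\theta\}$ lies in $\mathrm{NE}_1$. It lies in $\mathrm{NP}_1$ if all sets $\boldsymbol L_A$ are empty.*

*Proof.* (1) Sort the decisions as $A_1\preceq\dots\preceq A_d$, which need not be their temporal order. The view $v_j$ of $A_j$ then determines $v_1,\dots,v_{j-1}$. Let $v_0$ be the empty view.

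A *rule vector* $\rho_j$ assigns to each site a map $ran(O_{A_j})\to ran(A_j)$. A joint policy chooses each $\rho_j$ as a function of $v_j$. Give each assignment to all PRVs the weight $U$ times the product of the kernels. Let $F_d(v_d,\rho_{1:d})$ be the total weight of the assignments that have view $v_d$ and obey $\rho_1,\dots,\rho_d$. The expected utility of a joint policy is

$$\sum_{v_d}F_d\big(v_d,\rho_1(v_1),\dots,\rho_d(v_d)\big).$$

We can maximise over $\rho_d(v_d)$ separately for each $v_d$, then over $\rho_{d-1}(v_{d-1})$, and so on. Hence $MEU_M(n)=F_0$, where

$$F_{j-1}(v_{j-1},\rho_{1:j-1})=\sum_{v_j\text{ extending }v_{j-1}}\ \max_{\rho_j}F_j(v_j,\rho_{1:j}).\tag{1}$$

By downward induction, each $F_j$ is invariant under permuting the sites. It thus depends only on the histograms in $v_j$ and on the joint histogram of the labelled vectors and rule vectors. All these vectors have fixed ranges, so $F_j$ is a table of polynomial size.

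Maximising over a further vector means maximising over the polynomially many refinements of a joint histogram. Summing over a further vector means summing over these refinements, weighted by products of multinomial coefficients. This computes $F_d$ and Eq. (1) in polynomial time, with numbers of polynomial length. To act, an agent of $A_j$ reconstructs $\rho_1,\dots,\rho_j$ from its view by looking up each maximising refinement and filling the sites in order.

(2) Move the observed histograms from the view into the argument of the rules. Rule vectors still have polynomial length, and the remaining labelled views are nested. Eq. (1) applies and has constant depth, so exhaustive enumeration needs only polynomial space.

(3) A joint policy has size $2^{O(n)}$ and can be guessed and evaluated in that time. Without labelled views, it has polynomial size. Once the observed histograms are fixed, every site has fixed rules. A dynamic program over the sites then counts the assignments that obey these rules, for each joint histogram. Adding up the weights of the joint histograms that match the observed ones evaluates the policy in polynomial time. □

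Part (1) also holds when the kernel and utility tables are part of the input. In that form it includes the tractability of counting DecPOMDPs.

### 3.2 VERIFICATION BY ADDITION

A simple model can do little more than add and compare a fixed number of counts. This subsection shows that these operations suffice to verify any $\mathrm{NP}_1$ property of $n$.

**Definition 5.** *A* program *over a finite set $W$ is a fixed list of registers with values in $W$, followed by a test. Each register is either* random, *i.e., uniform and independent, or a* call *$f(z_1,\dots,z_a)$ of a table symbol $f$ on earlier registers. A symbol may occur in several calls. The* value *of the program is the maximum, over all tables $f:W^a\to W$, of the probability that the test holds.*

*A program is* additive *if $W=\{0,\dots,B-1\}$ with $B\ge2$ and the test is a fixed Boolean combination of integer linear inequalities in the registers and $B$. The program itself does not depend on $B$.*

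We use the following conventions. A *number* is a fixed-length tuple of registers read in base $B$. Sums of numbers can be compared in the test by distinguishing the finitely many possible carries. "The prover sends" a number means calling fresh tables on all registers so far. "The prover commits to a table" means introducing fresh table symbols that always receive all registers so far as leading arguments.

A *checker* for a relation between numbers is an additive program with extra input registers. For all large $B$, it must reject each input outside the relation with probability bounded away from $0$, whatever the tables. It is *complete* on a set of inputs if, for all large $B$, suitable tables make it always accept those that lie in the relation.

Repetition makes the error of a checker an arbitrarily small constant. By a union bound, a program that invokes finitely many checkers may treat their claims as true, up to an arbitrarily small additive error.

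The first lemma adapts the self-testers of Blum et al. [1993].

**Lemma 1.** *The relations $z=xy$ and $Y=b^q$ with $b\ge1$ have checkers that are complete on all inputs.*

*Proof.* Let $Y$ and $z$ be real, let $x,t\in\{0,\dots,q-1\}$, and let $F$ be a real table on this set. Consider the equation

$$z+F(t)=F\big((x+t)\bmod q\big)+[x+t\ge q]\,Y,\tag{2}$$

where the bracket is an indicator. To check the claim $z=xY/q$, let the prover commit to $F$ and draw $s,t,t'$ uniformly. Test Eq. (2) with $(x,z,t)$ replaced by $(s,F(s),t)$ and by $(x,z,t')$. If the claim is true, $F(t)=tY/q$ always passes.

For soundness, put $G(t)=F(t)-tY/q$. Then Eq. (2) reads

$$(z-xY/q)+G(t)=G\big((x+t)\bmod q\big).$$

The first test is therefore the homomorphism test for $G:\mathbb Z_q\to\mathbb R$, and the only such homomorphism is $0$. If this test fails with probability at most $1/10$, Fact 1 shows that $G$ is nonzero on at most a fifth of its arguments. A false claim then passes the second test with probability at most $2/5$. Either way, it is rejected with probability at least $1/10$.

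For a product of two digits, take $q=B$ and $Y=By$. Multiplying by $B$ shifts digits, so Eq. (2) is additive. Longer products reduce to products of digits.

Products allow for checking division with remainder. They also allow for sampling below any number $q$ up to total variation distance $1/B$: Draw a number with one more digit than $q$ and take its remainder.

For powers, the cases $q\le1$ and $Y=0$ are immediate. Otherwise, use the test above with $\log Y$ in place of $Y$, $x=1$, and $z=\log b$. The prover commits to positive integers, whose logarithms form $F$. After exponentiation, Eq. (2) is an equation between products. The honest table is $t\mapsto b^t$. □

The next lemma starts from very short inputs and enlarges them twice by proof composition [Arora and Safra, 1998]. Write $\log^{(j)}$ for the $j$-fold binary logarithm.

**Lemma 2.** *Let $j\in\{1,2,3\}$. Every relation decidable in time polynomial in the bit length of its input has a checker that is complete on inputs of at most $(\log^{(j)}B)^2$ bits.*

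*Proof.* **Case $j=3$.** We obtain bitwise operations as Jones and Matiyasevich [1984] do. Write $x\sqsubseteq y$ if every 1-bit of $x$ is a 1-bit of $y$. By Lucas' theorem, this holds iff $\binom yx$ is odd. With $Z=2^{y+1}$, the binomial theorem gives

$$x\sqsubseteq y\iff x\le y\ \text{ and }\ \lfloor (Z+1)^y/Z^x\rfloor\text{ is odd}.$$

Moreover, $z$ is the bitwise conjunction of $x$ and $y$ iff $z\sqsubseteq x$, $z\sqsubseteq y$, and $x\sqsubseteq x+y-z$. Complements and shifts need only subtraction, powers of $2$, products, and remainders. By Lemma 1, all these operations have checkers. They are complete on operands up to $(\log B)^{1/3}$, because all intermediate numbers are then below $B$.

Take a one-tape polynomial-time machine for the relation. The prover sends $\ell$ and $w$ with $1\le\ell<w$, the powers $2^\ell,2^w,2^{w^2}$, and a $w\times w$ computation tableau. The tableau is written row by row, with one number below $2^{w^2}$ for each bit of the cell alphabet. The checker verifies three conditions:

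- All inputs are below $2^\ell$. The first row holds them on parallel tracks, with markers in cells $0$, $\ell$, and $w-1$ and with the initial state in cell $0$.
- Every later cell $i$ is the prescribed function of cells $i-w-1$, $i-w$, and $i-w+1$. Boundary cells ignore their outer neighbour, and the machine rejects if it runs out of tape.
- Some cell holds the accepting state.

These conditions take a fixed number of bitwise operations, shifts, and comparisons, and they imply the relation. For the inputs in question, $w$ can be polynomial in $\log^{(3)}B$. Then $2^{w^2}\le(\log B)^{1/3}$ for large $B$, which gives completeness.

**From $j+1$ to $j$.** Merge the inputs into one number $x$ with Cantor's pairing polynomial. The prover sends $\ell$ and $2^\ell$. We check the power, that $x<2^\ell$, and that $\ell\ge\ell_0$ for a constant $\ell_0$ chosen next.

Let $\kappa=3\lceil\log\ell\rceil$. Define a word $c_\ell(x)$ with one bit for each $p\in\{1,\dots,2^\kappa\}$ and $u\in\{0,1\}^\kappa$. This bit is the inner product modulo $2$ of $u$ with the binary expansion of $x\bmod p$.

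These words form a code of relative distance at least $1/3$. To see this, let $x\ne x'$ be below $2^\ell$. By Mertens' theorem, the fraction of $p\le2^\kappa$ with a prime factor above $2^{\kappa/2}$ tends to $\ln2>2/3$. The difference $x-x'$ has fewer than $\ell$ prime factors. Those above $2^{\kappa/2}$ divide at most a fraction $\ell\,2^{-\kappa/2}\le\ell^{-1/2}$ of all $p$. For $\ell\ge\ell_0$, at least two thirds of all $p$ therefore give different remainders. For each such $p$, half of all $u$ give different bits.

Let $K$ consist of the pairs $(\ell,c_\ell(x))$, with $\ell$ in binary, for which $x<2^\ell$ satisfies the relation. Then $K$ is in NP. Its verifier from Fact 2 uses $O(\log\ell)$ coins and time $\mathrm{poly}(\log\ell)$. We simulate it as follows.

1. The prover commits to a proof table and sends the number $Q$ of coin sequences.
2. The program samples a coin sequence as a number below $Q$.
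3. The prover sends the positions to be read. For a proof position, the program calls the table. For a position $(p,u)$, it computes $x\bmod p$.
4. The program checks that $Q$ and the positions are correct for $\ell$ and these coins, and that the verifier accepts the resulting bits.

Step 4 is a polynomial-time relation that does not involve $x$. Its honest arguments have $O(\log\ell)=O(\log^{(j+1)}B)$ bits, so the checker for $j+1$ is complete on them.

If $x$ violates the relation, then $c_\ell(x)$ has distance at least $1/3$ from every word that $K$ pairs with $\ell$. The table is fixed before the coins are drawn. The program thus accepts with probability at most $1/2+1/B$ plus the arbitrarily small error of the invoked checkers. □

**Theorem 2.** *For every $\Lambda\in\mathrm{NP}_1$, there is an additive program whose value is $1$ if $B\in\Lambda$ and at most $1/2$ otherwise.*

*Proof.* Let $K$ consist of the pairs $(B,y)$, with $B$ in binary and $y$ a single bit, such that $y=1$ or $B\in\Lambda$. Fact 2 applies with $T=B^{O(1)}$. Simulate its verifier on $(B,0)$ by the four steps above. All arguments in Step 4 have $O(\log B)$ bits, so Lemma 2 with $j=1$ applies. Repetition lowers the error to $1/2$, and the test treats the finitely many small $B$ explicitly. □

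### 3.3 COUNTED FORKS

A fork lets one decision run a program while the other serves as its tables. This is the two-prover simulation of Fortnow et al. [1994]. The additional work lies in preventing symmetric observations from leaking information between the two.

**Theorem 3.** *Let an architecture have decisions $A\not\preceq A'$ and a PRV $V'\in\boldsymbol C_{A'}\setminus\boldsymbol C_A$. For every $\Lambda\in\mathrm{NP}_1$, it has a simple model $M$ with $MEU_M(n)=1$ iff $n\in\Lambda$. If $V'$ comes after $A$, there is also a constant $\gamma>0$ with $MEU_M(n)\le1-\gamma$ for all $n\notin\Lambda$.*

*Proof.* Take the program of Theorem 2 for $\{n+1:n\in\Lambda\}$, with $B=n+1$ and $k$ random registers. A subset of the sites represents its cardinality. It suffices to treat large $n$, since $U$ can fix the outcome for finitely many $n$.

The action of $A$ consists of one subset per register and is called the *announcement*. The action of $A'$ is a single subset, the *answer*. The PRV $V'$ carries a *query*: a table symbol, written at all sites, and one subset per argument, with unused arguments empty.

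As $A\not\preceq A'$, one of two cases applies.

*Case 1: There is a PRV $V\in\boldsymbol C_A\setminus\boldsymbol C_{A'}$.* Let $V$ consist of $k$ independent uniform subsets of uniformly random size. Require the announced random registers to equal these sizes.

*Case 2: There is a PRV $V\in\boldsymbol L_A\setminus\boldsymbol L_{A'}$.* Let $V$ mark $k$ distinct random sites $y_1,\dots,y_k$, so that its histogram is constant. For each random register $r_i$, add a call $g(r_i)$ with a common new symbol $g$. Its announced value is by definition $\{y_i\}$, and for these calls, agreement means equality of sets.

In both cases, $A'$ learns nothing about $V$ by observing $V$, and $A$ does not observe $V'$. All other PRVs are constant. The utility is $1$ iff

- the announcement passes the test and, in Case 1, meets the requirement, and
- the answer agrees with the announced value of every call whose symbol and announced arguments equal the query.

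If $V'$ comes after $A$, its kernel picks one of the $t$ calls uniformly, copies its symbol and announced arguments, and shuffles each argument independently. Otherwise, it draws a uniform symbol and independent uniform subsets of uniformly random size. The model is simple.

Let $n\in\Lambda$. The agents of $A$ share a view and can jointly announce the run of the program with perfect tables. In Case 2, they take $r_i=y_i$. The agents of $A'$ answer from the same tables and from $g(r)=\{r\}$. The utility is always $1$.

Let $n\notin\Lambda$ and fix a joint policy. Given its symbol and its cardinalities, $V'$ is independent of $V$. We may therefore draw the answer to every possible query in advance. This yields tables that are independent of $V$, and we condition on them.

Call an announcement *faithful* if it meets the first condition of the utility and agrees with these tables on all calls. In Case 1, a faithful announcement exists with probability at most $1/2$. In Case 2, at most $(n+1)^k/2$ values of the random registers are accepted, and each determines $y_1,\dots,y_k$ through $g$. So a faithful announcement exists with probability at most

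$$\frac{(n+1)^k}{2\,n(n-1)\cdots(n-k+1)}\le\frac34 .$$

An unfaithful announcement loses with positive probability. If $V'$ comes after $A$, it loses with probability at least $1/t$, which gives $\gamma=1/(4t)$. □

### 3.4 LABELLED FORKS

With labelled views, a subset of $m$ sites can represent an $m$-bit number. The obstacle is that a symmetric model has no order on its sites. The agents have to supply an order, and the model has to test it.

A *site program* is a program over $\mathbb F_2^m$ whose test is a count constraint on its registers. Sitewise combinations of registers are available, since the prover can send them and the test can verify them.

**Lemma 3.** *For every $\Lambda\in\mathrm{NE}_1$, there is a site program whose value is $1$ if $m\in\Lambda$ and at most $1/2$ otherwise.*

*Proof.* The set $\{2^m:m\in\Lambda\}$ is in $\mathrm{NP}_1$. Take its additive program from Theorem 2, with $B=2^m$.

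The test of this program can be decided by a finite automaton that reads the registers bit by bit, least significant bit first. For an inequality $\sum_i a_iz_i+bB+b'\ge0$, it starts with carry $b'$, updates this bounded carry at each position, and finally checks that the carry is at least $-b$.

Introduce a table $f$. Let $\tilde f(v)$ stand for $f(v+u)+f(u)$ with a fresh random $u$. Write $\wedge$ for the sitewise product, $\mathbf 1$ for the all-ones vector, and $|v|$ for the number of ones. The site program runs six tests, each with fresh random vectors $u$ and $v$. The first two are a vector version of the long-code test of Bellare et al. [1998].

1. $f(u)+f(v)=f(u+v)$.
2. $\tilde f(u\wedge v)=\tilde f(u)\wedge\tilde f(v)$.
3. $|\mathbf 1+\tilde f(\mathbf 1)|=1$.
4. After seeing $v$, the prover sends $g$ with $g+\tilde f(g)=v$.
5. After seeing $v$, the prover sends $g$ with $\tilde f(g)=v\wedge\tilde f(\mathbf 1)$.
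6. The additive program is run with vectors as registers. The prover then sends vectors that encode the automaton's state after each site, and a vector $z$ with $|z|=1$ and $\tilde f(z)=0$. At each site, the state must follow from the register bits there and from the previous state. The previous state is the initial one at the site marked by $\mathbf 1+\tilde f(\mathbf 1)$, and elsewhere it is obtained by applying $\tilde f$ to the state vectors. The state at $z$ must be accepting.

If $m\in\Lambda$, all tests can be passed with the shift $f(v)=(0,v_1,\dots,v_{m-1})$.

Conversely, let $e$ be the number of uses of $\tilde f$ and put $\eta=1/(16e+4)$. Suppose that the program accepts with probability above $1-\eta$. By Test 1 and Fact 1, $f$ differs from a linear map $\sigma$ on at most a fraction $2\eta$ of all vectors. Each use of $\tilde f$ thus differs from $\sigma$ with probability at most $4\eta$. With probability above $3/4$, the program accepts and every use of $\tilde f$ equals $\sigma$.

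The map $(u,v)\mapsto\sigma(u\wedge v)+(\sigma u\wedge\sigma v)$ is bilinear. A nonzero bilinear map over $\mathbb F_2$ is nonzero with probability at least $1/4$, so Test 2 forces this one to vanish. Applying it to two distinct unit vectors shows that each coordinate of $\sigma v$ depends on at most one coordinate of $v$. Hence $(\sigma v)_x=v_{p(x)}$ for a partial map $p$ on the sites, with value $0$ where $p$ is undefined.

By Test 3, $p$ is undefined at exactly one site. The entries of $g+\sigma g$ sum to $0$ along any cycle of $p$, so a cycle would make Test 4 fail for half of all $v$. If $p(x)=p(x')$ for $x\ne x'$, Test 5 would fail for half of all $v$. So $p$ is the predecessor map of a linear order on all $m$ sites.

This order identifies vectors with numbers below $2^m$. Test 6 then shows that the additive program has value above $3/4$, so $m\in\Lambda$. Repetition lowers the bound $1-\eta$ to $1/2$. □

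A decision that does not see a PRV labelled may still see its histogram. To neutralise this, the next proof runs the site program on a small fraction of the sites.

**Theorem 4.** *Let an architecture have a labelled fork, with $V\in\boldsymbol L_A\setminus\boldsymbol L_{A'}$ and $V'\in\boldsymbol L_{A'}\setminus\boldsymbol L_A$. For every $\Lambda\in\mathrm{NE}_1$, it has a simple model $M$ and a constant $c$ with $MEU_M(cm)=1$ iff $m\in\Lambda$. If $V'$ comes after $A$, there is also a constant $\gamma>0$ with $MEU_M(cm)\le1-\gamma$ for all $m\notin\Lambda$.*

*Proof.* Take the site program of Lemma 3, with $k$ random registers and $t$ calls. Let $V$ consist of $k$ fair coins per site and put $s=2^k$. At each site, $V'$ is either blank or holds a table symbol and one bit per argument, with unused arguments $0$. Put $s'=|ran(V')|$, $c=32ss'$, and $n=cm$.

The action of $A$ is a subset $P$ together with an announcement of all registers. The action of $A'$ is a subset $P'$ together with an answer vector. All other PRVs are constant. The utility is $1$ iff $P=P'$, $c|P|=n$, and the following hold after restriction to $P$:

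- the announced random registers equal $V$ and the announcement passes the test, and
- the answer equals the announced value of every call whose symbol and announced arguments equal $V'$.

This is a count constraint. If $m\in\Lambda$, perfect tables and $P=P'=\{1,\dots,m\}$ give utility $1$ under either of the two kernels below. Now let $m\notin\Lambda$ and fix a joint policy.

*Case 1: $V'$ comes after $A$.* Its kernel picks uniformly among $t+1$ options. One option is the all-blank vector. Each other option writes the symbol and announced arguments of one call on $P$ and leaves the remaining sites blank.

Condition on the histogram $h$ of $V$. The action of $A'$ is then a function of $V'$. Let $P_h$ be the subset that it returns on the blank vector. If $|P_h|\ne m$, the blank option always loses. Otherwise, the answers to queries written on $P_h$ define tables for the site program on $P_h$.

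Suppose that the program rejects with these tables when its random registers are $V$ restricted to $P_h$. Then $P\ne P_h$, or the first condition fails, or the announcement disagrees with the tables on some call. So the utility is $0$ with probability at least $1/(t+1)$.

Uniform random registers are rejected with probability at least $1/2$. It remains to compare $V$ on $P_h$ with the uniform distribution. By Fact 3, its law given $h$ is within $s/c$ of $m$ independent draws from $h/n$. The $\chi^2$-divergence of $h/n$ from the uniform distribution has mean $(s-1)/n$, and it bounds the Kullback–Leibler divergence. By the inequalities of Pinsker and Jensen, the total variation distance from uniform, averaged over $h$, is at most

$$\frac sc+\sqrt{\frac{s}{2c}}<\frac14 .$$

Thus $\gamma=1/(4t+4)$ works.

*Case 2: $V'$ comes before $A$.* Draw $V'$ uniformly and independently at each site. Suppose that the utility is always $1$. Consider only vectors $V$ and $V'$ in which all values occur equally often. On these, the action of $A$ depends only on $V$, and that of $A'$ only on $V'$. The condition $P=P'$ therefore forces both sets to equal one fixed set $P_0$ of size $m$.

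Since $n/s\ge m$ and $n/s'\ge m$, every assignment on $P_0$ extends to such a vector. Choose one extension for each query and let the answers define tables. For every value of the random registers, $A$ must then announce an accepting run that agrees with these tables. The site program has value $1$, a contradiction. □

### 3.5 THE CLASSIFICATION

The preceding results cover every architecture.

**Theorem 5.** *Every architecture falls into exactly one of the following cases.*

1. *It has no fork. Then $MEU_M(n)$ is computable in polynomial time for every model.*
2. *It has a fork but no labelled fork. Then polynomial space suffices for every model. Unless ETIME = NETIME, polynomial time does not suffice for some simple model.*
3. *It has a labelled fork. Then comparing $MEU_M(n)$ with a fixed lower threshold is in $\mathrm{NE}_1$ for every model. For some simple model and some $\varepsilon>0$, no algorithm decides $MEU_M(n)=1$ in time $O(2^{\varepsilon n})$.*

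*Proof.* The upper bounds are Theorem 1. In a fork that is not labelled, the two sets $\boldsymbol C$ differ, so Theorem 3 applies for a suitable naming of the decisions. For (3), the time hierarchy theorem for unary languages gives a set $\Lambda$ that is decidable in time $2^{O(m)}$ but not in time $O(2^m)$. Apply Theorem 4 and take $\varepsilon=1/(2c)$. □

For DecPOMDPs, the criterion takes a particularly simple form. Consider $K$ partitions with one agent per site each and a fixed horizon $\tau\ge2$. Each step contains a copy of the same chance PRVs, followed by one decision per partition. Views are *time-invariant* if partition $k$ sees the same sets $\boldsymbol L_k\subseteq\boldsymbol C_k$ in every step and remembers what it has seen.

**Corollary 5.1.** *Suppose that views are time-invariant and $\tau\ge2$.*

1. *If all partitions with $\boldsymbol C_k\ne\emptyset$ have the same pair $(\boldsymbol L_k,\boldsymbol C_k)$, every model can be solved exactly in polynomial time.*
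2. *Otherwise, unless ETIME = NETIME, there are a simple model and a constant $\delta>0$ such that $MEU_M(n)$ cannot be approximated within $\delta$ in polynomial time.*
3. *If two partitions have different non-empty sets $\boldsymbol L_k$, there are a simple model and a constant $\delta>0$ for which this is impossible even in time $2^{o(n)}$, without any assumption. If no two do, polynomial space suffices for every model.*

*Proof.* In (1), the non-empty views grow with time and form a chain.

In (2), choose partitions $k$ and $l$ with non-empty views such that the view of $k$ is not contained in that of $l$. Let $A$ be the decision of $k$ in the first step and $A'$ that of $l$ in the second. Then $A\not\preceq A'$, and $A'$ sees a PRV of the second step, which comes after $A$. Theorem 3 applies with a gap $\gamma$, and we take $\delta=\gamma/3$.

In (3), argue in the same way with the labelled sets and Theorem 4. If all non-empty sets $\boldsymbol L_k$ coincide, there is no labelled fork and Theorem 1 applies. □

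### 3.6 DISCUSSION

**Source of the Hardness** The hard models have two non-trivial decisions and a fixed number of actions per agent. Their kernels and utilities are tables of polynomial size. If one of the two decisions is also given the view of the other, Theorem 1 solves the same model in polynomial time. The cost therefore comes from decentralisation alone.

**Sensor Design** Suppose that two types of nanodevices read the exact concentrations of two different substances. This is a fork, so no polynomial-time solver covers all such models unless ETIME = NETIME. There are two ways to remove the fork. One is to give both readings to both types. The other is to round the readings to a fixed number of levels, which moves them into the private observations.

**Number of Agents** Braun et al. [2022] propose asking how many agents are needed to reach a given utility. For an architecture with a fork and no labelled views, Theorems 1 and 3 characterise the possible answers. The sets of sufficient population sizes are exactly the sets in $\mathrm{NP}_1$, which are the spectra of first-order sentences [Jones and Selman, 1974].

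**Scope** The classification concerns architectures, and a particular model with a fork may still be easy. As in policy counting, the degree of the polynomial in Theorem 1 depends on the ranges and the horizon. The lower bounds use exact counts, and their approximation gaps are small constants that we have not optimised.

## 4 CONCLUSION & FUTURE WORK

This paper determines which information patterns keep planning tractable when agents and states are lifted together, for fixed horizons and one logical variable. Assuming ETIME ≠ NETIME, they are exactly the patterns without a fork. Labelled forks force exponential time unconditionally. For time-invariant views and at least two steps, allowing a small constant error does not move either boundary.

Three questions remain open. The first is the approximability of simple models in which both views of a fork are complete before either decision is taken. The second is the exact complexity of the middle regime when labelled views are present. The third is how much noise on a count removes the effect of a fork.
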